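# Repeated Borch exchanges and optimal risk transfer in segmented markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents with exponential utility share a bounded risk and have access to different assets. Their optimal transfer comes from a hedging problem in the pooled market, which neither can trade alone. We ask whether they can reach the optimum by repeatedly sharing the residual risk proportionally and hedging again, each in her own market. If prices are continuous and admit an equivalent local martingale measure of finite entropy, the total risk converges to its minimum, in any filtration and without any non-degeneracy assumption. Rare jumps can destroy this property. We construct a market with one asset per agent, and an arbitrarily small expected number of jumps, in which the agents could jointly replicate the exposure but the procedure never removes more than an arbitrarily small part of its risk.

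**Key words:** inf-convolution, risk transfer, Borch's theorem, segmented markets, minimal entropy martingale measure

**JEL Classification:** C61, D81, G13, G22

**Mathematics Subject Classification (2020):** Primary 91G70, 60G44; Secondary 91G20, 94A17

## 1 Introduction

An insurer and a bank who share a risk rarely trade the same assets. A contract between them can therefore do two things: divide the exposure, and lend each party the other's access to the markets. Barrieu and El Karoui (2005) described the best such contract for exponential utilities. A representative agent hedges the exposure in the union of the two markets, and the remainder is divided according to the proportional rule of Borch (1962).

This solution presupposes someone who can optimize over both markets at once. The agents themselves have two simpler operations: each can hedge her own position, and together they can apply Borch's rule. Hedging upsets the proportions, and restoring the proportions calls for new hedges. Does the repetition of these two operations lead to the optimal transfer?

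We show that the answer depends on the price paths. Under the usual finite entropy assumption, it is positive for all continuous prices (Theorem 3.1). It can be negative when the expected number of jumps is as small as one wishes, even with one asset per agent and a jointly replicable exposure (Theorem 4.1). The obstruction is a ratchet: an agent can increase a hedge freely but can only unwind it very slowly. Old hedges then take the place of the risk they were meant to remove.

Risk sharing with different market access has been studied by Liebrich and Svindland (2019) and by Doldi, Frittelli and Maggis (2026), among others. These works concern the existence and properties of efficient or beneficial exchanges. Convergence of successive exchanges is a classical theme for finitely many goods (Feldman (1973)). To our knowledge it has not been examined for agents who also trade in different dynamic markets.

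Section 2 defines the procedures. Section 3 treats continuous prices. Section 4 constructs the market with rare jumps and relates both results to the literature on entropy projections. Section 5 gathers some comments.

## 2 The exponential utility framework

### 2.1 Agents and markets

The filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfies the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. Forward prices form a locally bounded $\mathbb R^d$-valued semimartingale $S$. Agent $i\in\{A,B\}$ trades a sub-vector $S^i$, and each asset is traded by at least one agent.

A *gain* of agent $i$ is a stochastic integral with respect to $S^i$, null at $0$. We use the same letter for a gain and its terminal value. The terminal values of the bounded gain processes form the space $\mathcal V_T^{(i)}$.

Agent $A$ holds a bounded exposure $X$. Agent $i$ uses the entropic risk measure $e_{\gamma_i}(\Psi)=\gamma_i\ln\mathbb E\exp(-\Psi/\gamma_i)$, with $\gamma_i>0$. We choose the monetary unit so that $\gamma_A+\gamma_B=1$, and write $e=e_1$. Relative entropy is denoted by $h(\cdot/\cdot)$.

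**Assumption (H).** Some equivalent local martingale measure for $S$ has finite entropy relative to $\mathbb P$.

By Proposition 2.2 and Corollary 3.7 of Barrieu and El Karoui (2005), the minimal total risk is
$$R^m_{AB}(X)=\inf_{\xi\in\mathcal V_T^{(A)}+\mathcal V_T^{(B)}}e(X-\xi)=\max_{\mathbb Q}\{\mathbb E_{\mathbb Q}(-X)-h(\mathbb Q/\mathbb P)\}.\tag{1}$$
Here $\mathbb Q\ll\mathbb P$ ranges over the local martingale measures for $S$. Since $S$ is locally bounded, these are exactly the probabilities $\mathbb Q\ll\mathbb P$ that annihilate both spaces.

We use the following result of Frittelli (2000), Delbaen *et al.* (2002) and Kabanov and Stricker (2002).

**Theorem 2.1** *Let $S'$ be a locally bounded semimartingale and $\mathbb Q\sim\mathbb P$. Suppose that some equivalent local martingale measure for $S'$ has finite entropy relative to $\mathbb Q$. Then $h(\cdot/\mathbb Q)$ has a unique minimizer among the local martingale measures. Its density with respect to $\mathbb Q$ is proportional to $\exp\Delta$, where $\Delta$ is a stochastic integral with respect to $S'$. This integral is a martingale under every local martingale measure of finite entropy relative to $\mathbb Q$, and it minimizes $\mathbb E_{\mathbb Q}\exp\eta$ among the integrals $\eta$ with this property.*

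When $\exp(G-X)$ is integrable, let $\mathbb Q[G]$ be the probability with density proportional to it. Applied to $S$ and $\mathbb Q[0]$, the theorem gives the maximizer $\mathbb Q^*=\mathbb Q[\xi^*]$ in (1), together with the pooled optimal hedge $\xi^*$.

### 2.2 Two procedures

Suppose that the agents have accumulated gains $\xi_n^A,\xi_n^B$, starting from $\xi_0^A=\xi_0^B=0$. Put $\xi_n=\xi_n^A+\xi_n^B$. Borch's rule leaves agent $i$ with $\gamma_i(X-\xi_n)$, and the total risk is $e(X-\xi_n)$. The cumulated contract is
$$F_n=\gamma_BX-\gamma_B\xi_n^A+\gamma_A\xi_n^B .$$
This is the optimal structure of Barrieu and El Karoui (2005, Theorem 2.3), with the current hedges in place of the optimal ones.

Let $\Delta_n^i$ be the gain given by Theorem 2.1 for $S^i$ and $\mathbb Q_n=\mathbb Q[\xi_n]$, and let $\mathbb Q_n^i=\mathbb Q[\xi_n+\Delta_n^i]$. The hedges are updated by
$$\xi^i_{n+1}=\xi^i_n+u_n^i\Delta_n^i$$
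in one of two ways.

- **Simultaneous procedure:** $u_n^i=\gamma_i$. Since $e_{\gamma_i}(\gamma_i\Psi-\eta)=\gamma_i e(\Psi-\eta/\gamma_i)$, each agent simply hedges her own share optimally.
- **Alternating procedure:** $(u_n^A,u_n^B)=(1,0)$ for even $n$ and $(0,1)$ for odd $n$. The agents take turns in hedging the whole position.

Put $p_i=\gamma_i$ in the first case and $p_i=1$ in the second. An agent who has just hedged the whole position has $\Delta_n^i=0$. Hence, in both cases, $\xi^i_{n+1}=\xi^i_n+p_i\Delta_n^i$ for $n\ge1$.

### 2.3 First properties

For $G$ as above, the associated *value process* is
$$J(t)=\mathbb E[\exp(G(T)-G(t)-X)\mid\mathcal F_t].$$
We write $J_n$ for that of $\xi_n$ and $J_n^i$ for that of $\xi_n+\Delta_n^i$. With $Z$ the density process of $\mathbb Q^*$, put
$$\overline J=\exp\|X\|_\infty,\qquad \underline J(t)=\exp\big(-\|X\|_\infty-\mathbb E_{\mathbb Q^*}[\ln(Z_T/Z_t)\mid\mathcal F_t]\big).$$
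Almost every path of $\underline J$ is bounded away from zero.

**Proposition 2.2** *Under (H), both procedures are well defined. Moreover:*

*i) Each $G\in\{\xi_n,\xi_n+\Delta_n^i\}$ is a $\mathbb Q^*$-martingale, and $h(\mathbb Q^*/\mathbb Q[G])=e(X-G)-R^m_{AB}(X)$.*

*ii) $\underline J\le J_n^i\le J_n\le\overline J$, the sequence $(J_n)$ is non-increasing, and $\sum_{n\ge1}\sum_ip_i(J_n-J_n^i)\le\overline J$.*

*iii) $\sum_n h(\mathbb Q_n^i/\mathbb Q_n)<\infty$.*

**Proof:** Suppose that $\xi_n$ is a $\mathbb Q^*$-martingale and that $J_n\le\overline J$, as is true for $n=0$. For any $\mathbb Q^*$-martingale $G$ with $e(X-G)$ finite,
$$h(\mathbb Q^*/\mathbb Q[G])=h(\mathbb Q^*/\mathbb P)+\mathbb E_{\mathbb Q^*}X+e(X-G),$$
which is the formula in *i)*. So Theorem 2.1 applies to $\mathbb Q_n$, and $\Delta_n^i$ is a martingale under $\mathbb Q^*$ and $\mathbb Q_n^i$. By Jensen's inequality,
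$$J_n(t)/J_n^i(t)=\mathbb E_{\mathbb Q_n^i}[\exp(\Delta_n^i(t)-\Delta_n^i(T))\mid\mathcal F_t]\ge1 .$$
Convexity gives $J_{n+1}\le J_n-\sum_iu_n^i(J_n-J_n^i)$. This closes the induction, and the sum in *ii)* telescopes. The lower bound $\underline J$ is Jensen's inequality under $\mathbb Q^*$. Finally, $h(\mathbb Q_n^i/\mathbb Q_n)=\ln(J_n(0)/J_n^i(0))$ is summable by *ii)*. $\square$

## 3 Continuous prices

### 3.1 Main result

**Theorem 3.1** *Assume (H) and suppose that $S$ is continuous. Then, for every bounded $X$ and for both procedures,*
$$e(X-\xi_n)\downarrow R^m_{AB}(X),\qquad h(\mathbb Q^*/\mathbb Q_n)\to0,\qquad \xi_n\to\xi^*\ \text{ in }L^1(\mathbb Q^*).$$

**Remark:** *i)* The filtration is arbitrary, so the non-tradable risk may be revealed by jumps.

*ii)* The two markets may be arbitrarily close to collinear, and $\xi^*$ is not assumed to split into two individual gains. The theorem gives convergence of the net positions $\gamma_i(X-\xi_n)$. It makes no claim about the contracts $F_n$.

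### 3.2 Preliminary results

**Local description.** By (H), $S$ satisfies the structure condition (Schweizer (1995)):
$$dS=dM+c\mu\,d\kappa,\qquad d\langle M\rangle=c\,d\kappa,\qquad \int_0^T|\mu|^2d\kappa<\infty .$$
Here $M$ is a continuous local martingale and $\kappa$ is continuous and increasing. We write $(y|y')=y^\top cy'$ and $|y|^2=(y|y)$. The strategies of agent $i$ take values in a coordinate subspace $V_i$ of $\mathbb R^d$.

Let $G=\phi\cdot S$ have value process $J$. Under $\mathbb Q[G]$, the drift of $S$ has the form $c\lambda\,d\kappa$. Put $z=\lambda-\mu-\phi$. The Kunita–Watanabe decomposition of the martingale $J\exp G$ and the product rule give
$$dJ=J_-z^\top dM+dN+\tfrac12J\big(|\mu+z|^2-|\lambda|^2\big)d\kappa,\tag{2}$$
where $N$ is a local martingale orthogonal to $M$. For any other strategy $\psi$, the drift of $J\exp(\psi\cdot S)$ is therefore
$$\tfrac12J\exp(\psi\cdot S)\big(|\lambda+\psi-\phi|^2-|\lambda|^2\big)d\kappa.\tag{3}$$

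Let $\phi_n^i$ and $\delta_n^i$ be the strategies of $\xi_n^i$ and $\Delta_n^i$, and let $\phi_n=\phi_n^A+\phi_n^B$. We attach $(z_n,\lambda_n)$ to $\phi_n$ and $(z_n^i,\lambda_n^i)$ to $\phi_n+\delta_n^i$. Since $S^i$ is a local martingale under $\mathbb Q_n^i$,
$$(\lambda_n^i|y)=0\quad\text{for all }y\in V_i.\tag{4}$$

**Localization.** Fix strategies $\psi^A,\psi^B$ of the two agents with bounded gain processes, and put $\psi=\psi^A+\psi^B$. For $j\ge1$, let
$$\tau=\tau_j=T\wedge\inf\Big\{t:\ \underline J(t)\le1/j\ \text{ or }\int_0^t(|\mu|^2+|\psi^A|^2+|\psi^B|^2)\,d\kappa\ge j\Big\}.$$
Almost surely, $\tau_j=T$ for large $j$. In this section, $\int f$ stands for $\int_0^\tau f\,d\kappa$, and constants $C$ do not depend on $n$.

We use Itô's formula in the following form. Let $U$ be bounded, with drift $\beta\,d\kappa$ and with integrand $\zeta$ with respect to $M$. If $\Phi$ is concave and $C^2$, then
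$$\Phi(U)-\int_0^\cdot\big(\Phi'(U)\beta+\tfrac12\Phi''(U)|\zeta|^2\big)d\kappa\quad\text{is a local supermartingale.}\tag{5}$$
Indeed, the orthogonal part and the jumps only add non-increasing terms to the drift.

**Lemma 3.2** *Put $D_n^i=J_n-J_n^i+2^{-n}$.*

*i) For $\phi=\phi_n$ or $\phi_n+\delta_n^i$, the variable $\int(|\phi|^2+|z|^2+|\lambda|^2)$ has $L^2(\mathbb P)$-norm at most $C$.*

*ii) $\mathbb E\int|z_n-z_n^i|^2/D_n^i\le C$.*

*iii) $\mathbb E\int(|\phi_n^A|^2+|\phi_n^B|^2)\le Cn$.*

**Proof:** *i)* Take $\Phi$ concave and $C^2$ on $\mathbb R$, equal to $-1/y$ for $y\ge1/j$. Before $\tau$ we have $1/j\le J\le\overline J$. For $U=J$, the integrand in (5) is
$$\frac1J\Big(\tfrac12|\mu+z|^2-\tfrac12|\lambda|^2-|z|^2\Big)\le\frac1J\Big(\tfrac32|\mu|^2-\tfrac14|z|^2-\tfrac12|\lambda|^2\Big).$$
Both $\Phi(J)$ and $\int|\mu|^2$ are bounded. Hence
$$\mathbb E\Big[\int_\sigma^\tau(|z|^2+|\lambda|^2)\,d\kappa\ \Big|\ \mathcal F_\sigma\Big]\le C$$
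for all stopping times $\sigma\le\tau$. The same holds for $\phi=\lambda-\mu-z$. The energy inequality (Kazamaki (1994)) then bounds the second moments.

*ii)* We drop the index $n$ and mark by a prime the quantities attached to $\phi+\delta^i$. By (2), the drift rate of $J$ is
$$-J\big[(\phi|\mu+z)+\tfrac12|\phi|^2\big].$$
By (4), $|\lambda'|^2\le|\lambda'-\delta^i|^2=|\mu+z'+\phi|^2$. So the drift rate of $J'$ is at least
$$-J'\big[(\phi|\mu+z')+\tfrac12|\phi|^2\big].$$
Thus $D=D_n^i$ has integrand $\zeta=Jz-J'z'$ and drift rate
$$\beta\le-(J-J')\big[(\phi|\mu)+\tfrac12|\phi|^2\big]-(\phi|\zeta)\le\tfrac12D|\mu|^2+|\phi||\zeta| .$$
For $\Phi(y)=\sqrt y$, the integrand in (5) is at most
$$\tfrac14D^{1/2}|\mu|^2+\tfrac12D^{-1/2}|\phi||\zeta|-\tfrac18D^{-3/2}|\zeta|^2\le D^{1/2}\big(\tfrac14|\mu|^2+|\phi|^2\big)-\tfrac1{16}D^{-3/2}|\zeta|^2 .$$
Since $D\le\overline J+1$, part *i)* gives $\mathbb E\int|\zeta|^2/D\le C$. We conclude with the identity $J(z-z')=\zeta-(J-J')z'$ and part *i)*.

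*iii)* Put $\Sigma_n=\sum_i|\phi_n^i|^2/p_i$. We have $\delta_n^i=\lambda_n^i-\lambda_n+z_n-z_n^i$. Using (4), for $n\ge1$,
$$\Sigma_{n+1}-\Sigma_n=-2(\phi_n|\lambda_n)+\sum_i\Big(2(\phi_n^i|z_n-z_n^i)+p_i|\delta_n^i|^2\Big).$$
The first term involves only the total position $\phi_n$, which is controlled by *i)*. Moreover,
$$2(\phi_n^i|z_n-z_n^i)\le p_iD_n^i\,\Sigma_n+|z_n-z_n^i|^2/D_n^i .$$
It follows that
$$\Sigma_{n+1}\le\Big(1+\sum_ip_iD_n^i\Big)\Sigma_n+\rho_n,$$
where $\rho_n\ge0$ and $\mathbb E\int\rho_n\le C$ by *i)* and *ii)*. By Proposition 2.2, $\sum_{n\ge1}\sum_ip_iD_n^i\le\overline J+2$ pathwise. Therefore
$$\Sigma_n\le \exp(\overline J+2)\Big(\Sigma_1+\sum_{k=1}^{n-1}\rho_k\Big).$$
Since $\mathbb E\int\Sigma_1\le C$ by *i)*, the result follows. $\square$

### 3.3 Proof of Theorem 3.1

*Step 1: the remaining drifts are small.* By Proposition 2.2 *iii)*, there is a subsequence along which $n\,h(\mathbb Q_n^i/\mathbb Q_n)\to0$ for both $i$. We work along it. The standard consequence of Girsanov's theorem
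$$h(\mathbb Q_n^i/\mathbb Q_n)\ge\tfrac12\,\mathbb E_{\mathbb Q_n^i}\int|\lambda_n-\lambda_n^i|^2$$
shows that $n\int|\lambda_n-\lambda_n^i|^2\to0$ in $\mathbb Q_n^i$-probability.

For every event $E$,
$$\mathbb Q^*(E)\ln\big(1/\mathbb Q_n^i(E)\big)\le h(\mathbb Q^*/\mathbb Q_n^i)+\ln2,$$
and the right-hand side is bounded in $n$. So the convergence also holds in $\mathbb Q^*$-probability, and hence in $\mathbb P$-probability.

*Step 2: the optimality defect vanishes.* Put $I_n=\int|(\lambda_n|\phi_n-\psi)|$. By (4),
$$I_n\le\sum_i\Big(n\int|\lambda_n-\lambda_n^i|^2\Big)^{1/2}\Big(\frac1n\int|\phi_n^i-\psi^i|^2\Big)^{1/2}.$$
By Step 1 and Lemma 3.2 *iii)*, $I_n\to0$ in probability. By Lemma 3.2 *i)*, $(I_n)$ is bounded in $L^2$. Hence $\mathbb EI_n\to0$.

*Step 3: comparison with $\psi$.* The process $J_n\exp(\psi\cdot S)$ is bounded. By (3), its drift rate is at least $-C|(\lambda_n|\phi_n-\psi)|$. Since $J_n\le J_0$,
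$$J_n(0)\le\mathbb E\big[J_0(\tau)\exp(\psi\cdot S)_\tau\big]+C\,\mathbb EI_n .$$
Let $n\to\infty$, and then $j\to\infty$. By monotonicity in $n$ and bounded convergence,
$$\lim_ne(X-\xi_n)\le e\big(X-(\psi\cdot S)_T\big).$$
Taking the infimum over $\psi^A,\psi^B$ gives $\lim_n e(X-\xi_n)\le R^m_{AB}(X)$.

Proposition 2.2 *i)* now yields the first two assertions. With $h_n=h(\mathbb Q^*/\mathbb Q_n)$, we have $\xi_n-\xi^*=\ln(d\mathbb Q_n/d\mathbb Q^*)+h_n$. The third assertion follows from Pinsker's bound $\mathbb E_{\mathbb Q^*}|\ln(d\mathbb Q_n/d\mathbb Q^*)|\le h_n+\sqrt{2h_n}$. $\square$

## 4 Prices with rare jumps

### 4.1 Main result

**Theorem 4.1** *Fix the risk tolerances, one of the two procedures, and numbers $x,\varepsilon>0$. There exist a market satisfying (H) and an exposure $X$, equal to $\pm x$ with equal probabilities, with the following properties.*

*i) Each agent trades one asset. Both prices are square-integrable $\mathbb P$-martingales, $S^B$ has finite variation, and $S^A-S^B$ is continuous.*

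*ii) The jumps are bounded by $\varepsilon$, and their expected number on $[0,T]$ is at most $\varepsilon$.*

*iii) $X$ is the sum of a martingale gain of $A$ and a martingale gain of $B$. Moreover, $\mathbb Q^*=\mathbb P$ and $R^m_{AB}(X)=0$.*

*iv) For every $n$, $\ e(X-\xi_n)\ge e(X)-\varepsilon=\ln\cosh x-\varepsilon$.*

One may think of $S^B$ as a catastrophe bond, and of $S^A$ as a stock that is hit by the same catastrophe.

### 4.2 Layered markets

Put $t_k=2^{-k}T$. *Level* $k\ge0$ is the interval $[t_{k+1},t_k)$, so level $0$ comes last. Each level runs on its own clock $s\in[0,\infty)$, through a deterministic time change.

Take independent Brownian motions $W^k$ and unit Poisson processes $\Pi^k$. Let $\tau^k$ be the exit time of $W^k$ from $(-1,1)$, so that $\mathbb E\tau^k=1$. Let $\chi_k=W^k(\tau^k)$ be the *sign* of level $k$. The *stiffness* $K_k\in[1,\infty)$ of level $k$ is a function of finitely many earlier signs $\chi_l$, $l>k$. Define
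$$M^k_s=W^k(s\wedge\tau^k),\qquad \Theta^k_s=\frac{s\wedge\tau^k}{K_k}-K_k\,\Pi^k\Big(\frac{s\wedge\tau^k}{K_k^2}\Big).$$
On level $k$, with $\sigma_k=\varepsilon2^{-k}/\max K_k$, set
$$dS^A=\sigma_k\,d(M^k+\Theta^k),\qquad dS^B=\sigma_k\,d\Theta^k .$$

The filtration is the usual augmentation of the one generated by these processes. The field $\mathcal F_0$ is trivial by Kolmogorov's zero-one law. The exposure is $X=-x\chi_0$. We also allow finitely many levels, with constant prices before the first one.

Every such *layered market* satisfies property *i)* of the theorem. Its jumps are bounded by $\varepsilon$, and their expected number is $\sum_k\mathbb EK_k^{-2}$. Property *iii)* holds too, because
$$X=-x(M^0_\infty+\Theta^0_\infty)+x\Theta^0_\infty$$
and the bounded process $M^0$ is a martingale under every local martingale measure. In particular, $\mathbb Q^*=\mathbb P$, so all the value processes of Proposition 2.2 lie in $[\exp(-x),\exp x]$. It remains to choose the stiffnesses.

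### 4.3 A deterministic model

#### 4.3.1 One level

Suppose that, on a level of stiffness $K$, the gains of $A$ and $B$ are $\int a(M)\,d(M+\Theta)$ and $-\int b(M)\,d\Theta$. The net position in $\Theta$ is $g=a-b$. Given the Brownian motions,
$$\mathbb E\Big[\exp\int g(M)\,d\Theta\ \Big|\ (W^l)_l\Big]=\exp\int_0^{\tau^k}\Lambda_K(g(M_s))\,ds,\qquad \Lambda_K(g)=\frac{\exp(-Kg)-1+Kg}{K^2}\ge0.\tag{6}$$
For large $K$, this cost is negligible when $g\ge0$ and prohibitive when $g<0$. Agent $B$ will always aim at $b=a$, while agent $A$ can hardly move $a$ below $b$. This is the ratchet.

Define
$$H_K(q)=\min_g\big\{\tfrac12(q+g)^2+\Lambda_K(g)\big\}.$$
The minimizer $g_K(q)$ solves
$$q+g+\frac{1-\exp(-Kg)}K=0.\tag{7}$$
From (7) we obtain:

- $|g_K(q)+q|\le1/K$ for $q\le0$;
- $|g_K(q)|\le\ln(1+Kq)/K$ for $q\ge0$;
- $\Lambda_K(g_K(q))\le|q|/K$ for all $q$.

So $H_K$ and $g_K$ extend continuously to $(K,q)\in[1,\infty]\times\mathbb R$, with $H_\infty(q)=\frac12(q^+)^2$ and $g_\infty(q)=q^-$. Each $H_K$ is convex. Testing with $g=q^-$ gives
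$$0\le H_K(q)\le\tfrac12(q^+)^2+q^- .\tag{8}$$

**Lemma 4.2** *For $K\in[1,\infty]$, $b\in C[-1,1]$ and $r^+,r^-\in\mathbb R$, the problem*
$$y''+2H_K(y'+b)=0,\qquad y(\pm1)=r^\pm\tag{9}$$
*has a unique solution. Put $r=y(0)$ and $\hat a=b+g_K(y'+b)$.*

*i) $r\ge\frac12(r^++r^-)$, and $(r,\hat a)\in\mathbb R\times C[-1,1]$ depends continuously on $(K,b,r^+,r^-)$.*

*ii) If $K=\infty$ and $b$ is constant, then, with $\theta=\frac12(r^--r^+)$,*
$$\hat a=\max(b,\theta),\qquad r=\tfrac12(r^++r^-)+\ln\cosh\big((b-\theta)^+\big).\tag{10}$$

**Proof:** Solve $p'(m)=-2H_K(p(m)+b(m))$ with $p(-1)=\alpha$. The solution is non-increasing, and it exists on $[-1,1]$ by (8). The integral $\int_{-1}^1p$ is continuous in $(\alpha,K,b)$ and strictly increasing in $\alpha$. It tends to $-\infty$ as $\alpha\to-\infty$.

For $\alpha>0$, comparison using (8) gives $p(m)\ge(m+1+1/\alpha)^{-1}-C$, where $C$ depends only on $\|b\|_\infty$. So the integral tends to $+\infty$ with $\alpha$. Hence exactly one $\alpha$ gives $\int_{-1}^1p=r^+-r^-$, and it depends continuously on the data. Since $y$ is concave, *i)* follows.

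For *ii)*, if $\theta\ge b$, the solution is affine with slope $-\theta$. If $\theta<b$, the solution is the function for which $\exp(y(m)+bm)$ is affine, and then $y'+b>0$. In both cases (10) is immediate. $\square$

#### 4.3.2 Trees

A *tree* is a finite full binary tree with a stiffness in $[1,\infty]$ at each internal vertex. The two children of a vertex are labelled $+$ and $-$, and a leaf labelled $\pm$ has the value $\pm x$.

Each internal vertex carries functions $a_n,b_n\in C[-1,1]$, with $a_0=b_0=0$. In round $n$, we go up from the leaves. At each vertex we apply Lemma 4.2 to $b_n$ and to the values $r_n^\pm$ of the children. This gives the value $r_n$ of the vertex and a function $\hat a_n$. We then set
$$a_{n+1}=a_n+u_n^A(\hat a_n-a_n),\qquad b_{n+1}=b_n+u_n^B(a_n-b_n).\tag{11}$$

The evolution at a vertex depends only on the subtree below it. We write $r_n(\mathsf T)$ for the value at the root of $\mathsf T$. By Lemma 4.2 and induction, $r_n(\mathsf T)$ is non-negative and, for fixed $n$, continuous in the stiffnesses.

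#### 4.3.3 Relationship with the market

In a layered market, given $\mathcal F_{t_{k+1}}$, the levels $k,\dots,0$ are described by one of finitely many trees, all with finite stiffnesses. The signs $\chi_k,\dots,\chi_0$ select a path in this tree.

**Proposition 4.3** *On each level of a layered market,*
$$d\xi_n^A=a_n(M)\,d(M+\Theta),\qquad d\xi_n^B=-b_n(M)\,d\Theta,$$
*where $a_n,b_n$ belong to the current vertex. At the start of the level, $\ln J_n^A$ equals the value $r_n$ of that vertex.*

**Proof:** We argue by induction on $n$. Fix $t=t_{k+1}$ and an agent $i$, and put $G=\xi_n+\Delta_n^i$.

*Step 1: a verification argument.* Let $\tilde G$ be a process on $[t,T]$ that differs from $\xi_n-\xi_n(t)$ by a gain of agent $i$ null at $t$. Suppose that its value process $\tilde J$ is bounded above and away from zero. Suppose also that $\tilde J\exp(\tilde G)S^i$ is a local martingale. We claim that $U=\tilde G-(G-G(t))$ vanishes.

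Let $\tilde{\mathbb Q}$ agree with $\mathbb Q_n^i$ on $\mathcal F_t$ and have conditional density $\exp(\tilde G(T)-X)/\tilde J(t)$ with respect to $\mathbb P$. The logarithm of its density process with respect to $\mathbb Q_n^i$ is
$$L=U+\ln(\tilde J/J_n^i)-\omega,\qquad \omega=\ln\big(\tilde J(t)/J_n^i(t)\big).$$
Under $\tilde{\mathbb Q}$, the process $U$ is a stochastic integral of a local martingale. It is bounded below by the martingale $-\exp(-L)-C$. It is therefore a supermartingale, by Ansel and Stricker (1994). Symmetrically, $-U$ is a $\mathbb Q_n^i$-supermartingale.

Since $L_T=U_T-\omega$, Jensen's inequality gives
$$0\le\mathbb E_{\tilde{\mathbb Q}}[L_T\mid\mathcal F_t]\le-\omega\le\mathbb E_{\mathbb Q_n^i}[L_T\mid\mathcal F_t]\le0 .$$
Thus $\omega=0$ and $\tilde{\mathbb Q}=\mathbb Q_n^i$. Then $U$ is a martingale with $U_T=0$, which proves the claim.

*Step 2: agent $B$.* Take $\tilde G=\int a_n(M)\,dM$, that is, replace $b_n$ by $a_n$. We have $\tilde J\ge\exp(-x)$ by Jensen's inequality, and $\tilde J\le J_n$ by (6). The martingale $\tilde J\exp\tilde G$ depends only on the Brownian motions. It is therefore continuous and orthogonal to $S^B$, and Step 1 applies.

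*Step 3: agent $A$.* Replace $a_n$ by $\hat a_n$, and let $y$ solve (9) at the current vertex. The process $y(M)$ is bounded, continuous across levels, and ends at $-X$. Put $g=\hat a_n-b_n$. Equation (9) reads
$$\tfrac12y''+\tfrac12(y'+\hat a_n)^2+\Lambda_K(g)=0 .$$
By Itô's formula, $\exp(\tilde G+y(M))$ is a local martingale. The associated change of measure gives $M$ the bounded drift $y'+\hat a_n$ and gives the jumps the bounded intensity $K^{-2}\exp(-Kg)$. Under it, $M$ still leaves $(-1,1)$ in finite time. So the local martingale is a true martingale, and $\tilde J=\exp y(M)$.

The new drift of $M+\Theta$ is $y'+\hat a_n+(1-\exp(-Kg))/K$, which is zero by (7). Step 1 applies again, and gives $J_n^A=\exp y(M)$.

The two optimal responses are therefore those used in (11). $\square$

Call a tree *regular* if its infinite stiffnesses occupy exactly its top $d$ levels, for some $d\ge0$.

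**Corollary 4.4** *For a regular tree, $r_n(\mathsf T)$ converges to a limit $r(\mathsf T)\ge0$. At a vertex of infinite stiffness, $a_n$ and $b_n$ are constant functions, $0\le b_n\le a_n$, and $(b_n)$ is non-decreasing.*

**Proof:** If all stiffnesses are finite, then $r_n=\ln J_n^A(0)$ in the corresponding market. This converges by Proposition 2.2 *ii)*.

At a vertex of infinite stiffness, (10) and (11) preserve constant functions. They also give
$$a_{n+1}-b_{n+1}\ge(1-u_n^A-u_n^B)(a_n-b_n)\ge0 .$$
So $b_n$ is non-decreasing. If the values of the children converge, then $a_n$ and $b_n$ are bounded by $\sup_n\theta_n^+$, where $\theta_n=\frac12(r_n^--r_n^+)$. Hence $b_n$ converges, and so does $r_n$ by (10). $\square$

### 4.4 Moving risk into earlier hedges

Let $\mathsf T[K]$ be the tree $\mathsf T$ with every infinite stiffness replaced by $K$. For large $K$, it imitates $\mathsf T$ for many rounds, but it may eventually lose its value. The next result shows that ratchets placed above such trees can recover almost all of this loss.

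**Proposition 4.5** *Let $\mathsf T$ be regular, with $r(\mathsf T)>\ell>\ell'>0$, and let $K^0,N^0\ge1$. There exist $N\ge N^0$, $d\ge1$ and finite numbers $K^{(w)}\ge K^0$, indexed by $w\in\{+,-\}^d$, such that:*

*i) $r_N(\mathsf T[K^{(w)}])\ge\ell$ for every $w$;*

*ii) the tree $\mathsf T'$ formed by placing $d$ levels of infinite stiffness above the trees $\mathsf T[K^{(w)}]$ satisfies $r(\mathsf T')>\ell'$.*

**Proof:** Choose $n_0\ge N^0$ such that $r_n(\mathsf T)>\ell$ for all $n\ge n_0$. For $N\ge n_0$, call a tree *$N$-patient* if its value is at least $\ell$ in rounds $n_0,\dots,N$. By continuity, $\mathsf T[K]$ is $N$-patient for all large $K$. By Lemma 4.2 *i)*, joining two $N$-patient trees under a new root gives an $N$-patient tree.

Define
$$L_0=\ell,\qquad L_{d+1}=L_d-\ln\cosh(L_d/4).$$
This sequence is positive and decreases to $0$. We prove the following statement by induction on $d$.

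> For every $N\ge n_0$, there is a tree with limit at least $\ell-L_d$, made of $d$ levels of infinite stiffness above $N$-patient trees $\mathsf T[K]$ with $K\ge K^0$.

For $d=0$ this holds because limits are non-negative. Assume it for $d$. Fix $N$ and put $\delta=L_d/6$.

*Step 1: the first subtree.* Take such a tree $\mathsf T^+$ for $N$, with limit $r^+\ge\ell-L_d$. Choose $n_1\ge N$ such that $r_n(\mathsf T^+)\le r^++\delta$ for all $n\ge n_1$. Put $\theta=\frac12(\ell-r^+-\delta)$.

*Step 2: the time needed to charge the ratchet.* Consider a vertex of infinite stiffness at which $\theta_n\ge\theta$ for $n_1\le n\le N'$. On this range, by (10) and (11),
$$(\theta-a_{n+1})^+\le(1-u_n^A)(\theta-a_n)^+ .$$
Also, $b_{n+1}=(1-u_n^B)b_n+u_n^Ba_n$, and $a_{n_1},b_{n_1}\ge0$. In any two consecutive rounds, each agent has a step size of at least $\min(\gamma_A,\gamma_B)$. So there is $N'\ge n_1$, depending only on $n_1,\theta,\delta$ and the procedure, that guarantees $b_{N'}\ge\theta-\delta$.

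*Step 3: the second subtree.* Take a tree $\mathsf T^-$ given by the induction hypothesis for $N'$, with limit $r^-\ge\ell-L_d$. Join $\mathsf T^+$ and $\mathsf T^-$ under a root of infinite stiffness.

At this root, $\theta_n\ge\theta$ for $n_1\le n\le N'$. Since $b_n$ never decreases, $\lim b_n\ge\theta-\delta$. By (10), the limit of the new tree is at least
$$\frac{r^++r^-}2+\ln\cosh\frac{(\ell-r^--3\delta)^+}2 .$$
This expression is non-decreasing in both $r^+$ and $r^-$. It is therefore at least $\ell-L_d+\ln\cosh(L_d/4)=\ell-L_{d+1}$, and the induction is complete.

It remains to take $N=n_0$ and $d\ge1$ with $L_d<\ell-\ell'$. $\square$

### 4.5 Proof of Theorem 4.1

Let $\mathsf T_0$ have a single internal vertex, of infinite stiffness, and put $d_0=1$. At this vertex $\theta_n=-x$, so $a_n=b_n=0$ and $r(\mathsf T_0)=\ln\cosh x$. Choose numbers
$$\ln\cosh x>\ell_0>\ell_1>\dots>(\ln\cosh x-\varepsilon)^+ .$$

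Suppose that $\mathsf T_j$ has $d_j$ levels of infinite stiffness and that $r(\mathsf T_j)>\ell_j$. Apply Proposition 4.5 with $\ell=\ell_j$, $\ell'=\ell_{j+1}$, $N^0=j+1$, and with $K^0$ so large that $d_j/(K^0)^2\le\varepsilon2^{-j-1}$. We obtain $N_j>j$, numbers $K_j^{(w)}$, and a tree $\mathsf T_{j+1}$ with $d_{j+1}$ levels of infinite stiffness.

Divide the levels $0,1,2,\dots$ into consecutive groups of sizes $d_0,d_1,\dots$. Give every level of group $j$ the stiffness $K_j^{(w)}$, where $w$ is the word of signs observed during group $j+1$. This defines a layered market, because group $j+1$ precedes group $j$ in time. The expected number of jumps is at most $\varepsilon$, so *i)*–*iii)* hold.

Let $t$ be the starting time of group $j$. By construction, the rest of the market is described by the tree $\mathsf T_j[K_j^{(w)}]$. Propositions 2.2, 4.3 and 4.5 give
$$\ln J_{N_j}(t)\ge\ln J^A_{N_j}(t)=r_{N_j}\big(\mathsf T_j[K_j^{(w)}]\big)\ge\ell_j .$$
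Since $\xi_{N_j}$ is a $\mathbb P$-martingale, Jensen's inequality yields
$$e(X-\xi_{N_j})=\ln\mathbb E\big[\exp(\xi_{N_j}(t))\,J_{N_j}(t)\big]\ge\ell_j .$$
Finally, $N_j\to\infty$ and $e(X-\xi_n)$ is non-increasing. This proves *iv)*. $\square$

**Remark:** *i)* The two assets are far from collinear. We have $\langle S^A\rangle=2\langle S^B\rangle=2\langle S^A,S^B\rangle$, so their instantaneous correlation is $1/\sqrt2$. If each $\Theta^k$ is replaced by an independent Brownian motion stopped at $\tau^k$, these brackets are unchanged and Theorem 3.1 applies. The failure comes from the skewness of the catastrophe risk.

*ii)* For the alternating procedure with $\varepsilon<\ln\cosh x$, the measures $\mathbb Q_n$ do not even converge to $\mathbb Q^*$ in total variation. Indeed, for even $n$ we have $b_n=a_n$, so $G_n(t)=\xi_n(t)-\mathbb E[X\mid\mathcal F_t]$ is a continuous martingale. It satisfies
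$$\mathbb E[\exp(G_n(T)-G_n(t))\mid\mathcal F_t]\le\exp(2x).$$
These martingales are thus bounded in BMO, and hence in $L^2$. If $\ln(d\mathbb Q_n/d\mathbb P)=G_n(T)-e(X-\xi_n)$ tended to zero in probability, its mean $-e(X-\xi_n)$ would tend to zero too, contrary to *iv)*.

**Comment on the literature.** In dual terms, the alternating procedure projects $\mathbb Q_n$ in entropy onto the martingale measures of each agent in turn. On a finite space, such iterations converge by Csiszár (1975), and Peyré (2026) gives rates. For marginal constraints on general spaces, Rüschendorf (1995) and Nutz and Wiesel (2023) prove convergence under boundedness or integrability conditions. Dykstra (1985) and Bhattacharya (2006) treat convex sets by a corrected iteration, under additional assumptions; Winkler (1990) states that Dykstra's assumption can be dropped. We use none of these results. For the martingale constraints of continuous prices, Theorem 3.1 needs only (H), and Theorem 4.1 shows that (H) is not enough once jumps are allowed.

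Two ideas in Section 3 are borrowed. Lemma 3.2 *i)* is a localized form of the usual BMO estimate for exponential hedging, as in Mania and Schweizer (2005). Balancing positions of size $\sqrt n$ against residuals of size $o(1/\sqrt n)$ follows the Hilbert space argument of Boyle and Dykstra (1986). That argument does not apply directly here, since the natural norm changes with $\mathbb Q_n$ at every round. Parts *ii)* and *iii)* of Lemma 3.2 supply the missing bound under a single measure.

## 5 Comments

For continuous prices, the representative agent is not needed to approach the optimum. Proportional sharing and individual hedging suffice, and neither agent has to solve a problem in the other's market. For the simultaneous procedure, the proof involves the agents only through finite sums, so it applies unchanged to any finite number of them.

With catastrophe risk, the gains from further renegotiation may be negligible while almost all of a hedgeable risk remains. In the market of Theorem 4.1, all rounds together gain at most $\varepsilon$. Yet the single contract $F=x\Theta^0_\infty$, with the two matching hedges, would leave both agents without risk. An explicit transfer of market portfolios, as in the structure of Barrieu and El Karoui, can therefore achieve what repeated quota sharing never does.

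The market of Theorem 4.1 depends on the risk tolerances and on the procedure, and the ratio of jump size to volatility in it is unbounded. We do not know whether a bound on this ratio restores convergence, nor whether Theorem 3.1 extends to other families of dilated risk measures.
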